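# Perfect sampling from linear extensions in polylogarithmic parallel time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that a linear extension of an arbitrary partial order on $n$ elements can be drawn exactly uniformly in expected time $O(\log^3 n)$ on polynomially many processors. A sample within total variation distance $\varepsilon$ of uniform, or a randomized estimate of the number of linear extensions with relative error $\varepsilon$, takes time $O(\log^2(n/\varepsilon))$ on $(n/\varepsilon)^{O(1)}$ processors. The approximate sampler runs no Markov chain. It places copies of the partial order on a planar grid, adds noise, and reads its output from one minimum cut. Its correctness comes from a form of Parisi–Sourlas dimensional reduction, which we prove directly. An urn process then removes the remaining error. The processor bounds have very large degree, so the gain is in parallel time only.

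*Keywords:* Perfect simulation; Linear extensions; Parallel algorithms; Dimensional reduction

## 1. The problem

Let $P=([n],\preceq)$ be a partial order with $n\ge2$, given by its relation matrix. A *linear extension* is a bijection $\ell:[n]\to[n]$ such that $\ell(a)<\ell(b)$ whenever $a\prec b$. Thus $\ell(a)$ is the position of $a$. Write $\Omega$ for the set of linear extensions. We ask how quickly a uniform element of $\Omega$ can be generated when polynomially many processors are available. The model is the concurrent-read concurrent-write PRAM, with fair random bits and words of logarithmic length.

Computing $|\Omega|$ is $\sharp P$-complete [5], but it can be approximated by sampling [8]. Karzanov and Khachiyan [17] proved that the adjacent transposition chain on $\Omega$ mixes rapidly. Bubley and Dyer [7] obtained the bound $O(n^3\log n)$ for a weighted version, and Wilson [29] obtained it for the original chain. Huber [11] reached the same expected time for perfect samples, using a bounding chain and non-Markovian coupling from the past. Wang [28] recently gave an approximate sampler that makes $O(n\log n)$ successive scans and takes time $O(n^2\log n)$ at fixed accuracy. The sampler of Gu, Shi, Tian and Yang [10] for general polytopes uses a number of iterations nearly linear in the number of constraints.

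Each of these methods takes polynomially many steps, one after another. General methods for parallel sampling exist, but their hypotheses are not available here. They require a counting oracle [3,4], a smooth well-conditioned density [2], or a single-site chain with bounded influences and nearly linear mixing time [19]. We know of no earlier polylogarithmic bound for general partial orders, even for approximate sampling.

We prove that an exactly uniform linear extension of any $P$ can be generated in expected time $O(\log^3n)$ on $n^{O(1)}$ processors (Theorem 13). The main step reduces approximate sampling to a single minimum cut problem with polynomially bounded capacities (Theorem 7). This places approximate sampling and approximate counting of linear extensions in RNC, at any inverse polynomial accuracy. There is also a converse: one random linear extension of a suitable order reveals a minimum vertex cover of a given bipartite graph (Proposition 9). So any fast parallel sampler must be able to solve a matching problem.

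The idea is to replace the time axis of a Markov chain by a plane. Parisi and Sourlas [24] discovered that the solution of an elliptic equation driven by noise in two dimensions has a Gibbs distribution at each point. Rigorous versions were proved by Klein, Landau and Perez [18] and by Albeverio, De Vecchi and Gubinelli [1]; see also Brydges and Imbrie [6]. Section 2 proves the variant that we need. Its algorithmic value is that the plane has no past or future, and the whole solution minimizes one convex energy. For a partial order, that energy can be written as the capacity of a cut. Minimizing a randomly perturbed energy by graph cuts is also the basis of the approximate method of Papandreou and Yuille [23].

Sections 4 and 5 make the output exact. They adapt two ideas: parallel fixed point iteration for a process that gradually reveals a sample [2,4,19], and an expensive correction that is rarely used [9]. Huber's algorithm supplies the corrections.

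## 2. The planar equation

The *order polytope* of $P$ is
$$K_P=\{x\in[0,1]^n: x_a\le x_b\text{ whenever }a\prec b\}.$$
Let $\operatorname{ord}(x)$ assign to each $a$ the rank of $x_a$. Break ties by number of predecessors and then by label, so that $\operatorname{ord}(x)\in\Omega$ for all $x\in K_P$.

Let $X$ be uniform on $K_P$. Then $\operatorname{ord}(X)$ is uniform on $\Omega$ and independent of the sorted coordinates of $X$, which have the law of $n$ sorted independent uniforms [27]. In particular,
$$\mathbf E[X_a\mid \operatorname{ord}(X)=\ell]=\ell(a)/(n+1).\tag{1}$$
The chance that some two coordinates of $X$ lie within $2\gamma$ of each other is at most $2n^2\gamma$. So for any random vector $X'$ and any $\gamma>0$,
$$\mathbf P(\operatorname{ord}(X')\ne\operatorname{ord}(X))\le 2n^2\gamma+\mathbf P(|X'-X|>\gamma),\tag{2}$$
where $|\cdot|$ is the Euclidean norm.

For $p\in\mathbb R^2$ put
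$$\kappa(p)=\frac1{2\pi}e^{-|p|^2/2},\qquad \rho(p)=\sqrt{2/\pi}\;e^{-|p|^2},$$
so that $\rho*\rho=2\pi\kappa$. Let $W$ be white noise on $\mathbb R^2$ with values in $\mathbb R^n$, and let $\zeta$ be a continuous version of $\rho*W$. Its coordinates are independent centered Gaussian fields with covariance $e^{-|p-p'|^2/2}$.

We use the Malliavin derivative $D$ with respect to $W$, on its usual domain $\mathbb D^{1,2}$ [22, Chapter 1]. For a random variable $A$ in this domain, $DA$ is a random element of $L^2(\mathbb R^2;\mathbb R^n)$. The operator $D$ is closed, obeys the chain rule for $C^1$ functions with bounded derivatives, and satisfies $DW(\eta)=\eta$ and
$$\mathbf E[A\,W(\eta)]=\mathbf E\langle DA,\eta\rangle.\tag{3}$$
The *translate* $B(p)$ of a random variable $B$ is obtained by replacing each $W(\eta)$ by $W(\eta(\cdot-p))$. Write $\partial_1,\partial_2$ for the partial derivatives in the plane.

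**Lemma 1.** *Let $A,B\in\mathbb D^{1,2}$, with $\mathbf E\|\partial_iDB\|^2<\infty$ for $i=1,2$. Then $\mathbf E[AB(p)]$ is continuously differentiable in $p$, and*
$$\partial_i\,\mathbf E[AB(p)]=-\mathbf E\langle DA,\partial_iDB(p)\rangle.$$

**Proof.** Take the Wiener chaos expansions $A=\sum I_m(a_m)$ and $B(p)=\sum I_m(b_m^p)$. The kernels are symmetric, and $b_m^p$ is $b_m^0$ translated by $p$ in all $m$ arguments. We have $\mathbf E[AB(p)]=\sum m!\langle a_m,b_m^p\rangle$. By symmetry, termwise differentiation gives
$$-\sum_{m\ge1}m\,m!\,\langle a_m,\partial_ib_m^p\rangle,$$
where $\partial_i$ acts on the first argument only. Since $D_{p'}I_m(a_m)=mI_{m-1}(a_m(p',\cdot))$, this is the claimed expression. The series converges uniformly in $p$ by Cauchy–Schwarz, because $\sum m\,m!\|a_m\|^2=\mathbf E\|DA\|^2$ and $\sum m\,m!\|\partial_ib_m^p\|^2=\mathbf E\|\partial_iDB\|^2$. □

Here is the form of dimensional reduction that we use.

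**Theorem 2.** *Let $\Psi:\mathbb R^n\to\mathbb R$ have a gradient that is bounded and $q$-Lipschitz, where $q<1$. Then the equation*
$$z(p)=\zeta(p)+\int_{\mathbb R^2}\kappa(p-p')\,\nabla\Psi(z(p'))\,dp'\tag{4}$$
*has a unique measurable solution, and $z(0)$ has density proportional to $\exp(\Psi(z)-|z|^2/2)$.*

**Proof.** The map $w\mapsto\kappa*\nabla\Psi(\zeta+w)$ is a $q$-contraction of bounded measurable functions in the supremum norm. This gives existence and uniqueness, and shows that $z(p)$ is the translate of $z(0)$.

Mollifying $\Psi$ preserves the hypotheses and changes $\Psi$ and $\nabla\Psi$ by uniformly small amounts. A uniform change of size $\delta$ in $\nabla\Psi$ changes the solution by at most $\delta/(1-q)$. We may therefore assume that $\Psi$ is smooth.

Put $y(p)=\nabla\Psi(z(p))$ and $H(p)=\nabla^2\Psi(z(p))$. Each $H(p)$ is symmetric and has norm at most $q$. Regard $\kappa$ as a convolution operator and $H$ as a multiplication operator, and define
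$$G=\kappa+\kappa H\kappa+\kappa H\kappa H\kappa+\cdots,\qquad\text{so that}\qquad G=\kappa+GH\kappa.\tag{5}$$
The matrix kernel $G(0,p)$ is a sum over $m\ge0$ of integrals over paths $0=p^0,p^1,\dots,p^{m+1}=p$. Each step contributes a factor $\kappa(p^{j+1}-p^j)$, and each interior point contributes a factor $H(p^j)$. The $m$th term has norm at most $q^m\kappa^{*(m+1)}(p)$. This geometric decay and the Gaussian tails justify the rearrangements below.

For $v\in\mathbb R^n$, define the vector measure $\mu_{p,v}=\sum_{j\ge0}(H\kappa)^j(v\delta_p)$. Its total variation is at most $|v|/(1-q)$. For deterministic $v$,
$$D(v\cdot z(p))=\rho*\mu_{p,v}.\tag{6}$$
To check this, consider the iterates $z_0=\zeta$ and $z_{k+1}=\zeta+\kappa*\nabla\Psi(z_k)$. Their derivatives in a direction $\eta$ satisfy
$$D_\eta z_{k+1}=\rho*\eta+\kappa*(\nabla^2\Psi(z_k)D_\eta z_k).$$
Expand this recursion and let $k\to\infty$. Dominated convergence and closedness of $D$ give $D_\eta z=\sum_j(\kappa H)^j(\rho*\eta)$. Taking adjoints gives (6).

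Fix $v$ and a smooth compactly supported function $f$. Set
$$A=f(z(0)),\qquad g=\nabla f(z(0)),\qquad J(p)=\mathbf E[A\;v\cdot y(p)].$$
By the chain rule, $DA=\rho*\mu_{0,g}$ and $D(v\cdot y(p))=\rho*\mu_{p,H(p)v}$. Since $\rho*\rho=2\pi\kappa$, identity (3) gives
$$\mathbf E[A\;v\cdot\zeta(0)]=2\pi\,\mathbf E[g^{\mathsf T}G(0,0)v].\tag{7}$$

As $\partial_i\rho\in L^2$, Lemma 1 applies to $J$. Using $\partial_i\kappa(p)=-p_i\kappa(p)$, we obtain
$$\partial_iJ(p)=-2\pi\,\mathbf E\iint(p''_i-p'_i)\,\kappa(p''-p')\;\mu_{0,g}(dp')\cdot\mu_{p,H(p)v}(dp'').$$
Expand the two measures. The result is the path expansion of $g^{\mathsf T}G(0,p)H(p)v$, except that one step of the path is singled out and weighted by its displacement $p_i^{j+1}-p_i^j$. Summed over the choice of step, these displacements telescope to $p_i$. Hence
$$\nabla J(p)=-2\pi\,p\;\mathbf E[g^{\mathsf T}G(0,p)H(p)v].\tag{8}$$

Now we use that the dimension is two. In polar coordinates, $\kappa(p)\,dp=(2\pi)^{-1}re^{-r^2/2}\,dr\,d\theta$. Integration by parts in $r$, followed by (8), gives
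$$\int\kappa(p)(J(p)-J(0))\,dp=\int\kappa(p)\frac{p\cdot\nabla J(p)}{|p|^2}\,dp=-2\pi\,\mathbf E[g^{\mathsf T}(GH\kappa)(0,0)v].\tag{9}$$

Add (7) and (9). Use (4) on the left, and use (5) and $2\pi\kappa(0)=1$ on the right. This yields
$$\mathbf E\big[f(z(0))\;v\cdot\nabla U(z(0))\big]=\mathbf E[v\cdot\nabla f(z(0))],\qquad U(z)=|z|^2/2-\Psi(z).$$
Let $\nu$ be the law of $z(0)$. Substituting $f=e^U\varphi$ shows that $\int\nabla\varphi\;e^U\,d\nu=0$ for every test function $\varphi$. So $e^U\nu$ is a multiple of Lebesgue measure. □

**Remark 3.** The need for a plane can be seen to first order in $\Psi$. If $p$ has density $\kappa$ on $\mathbb R^2$, the correlation $e^{-|p|^2/2}$ between $\zeta(0)$ and $\zeta(p)$ is uniform on $[0,1]$. The Gaussian covariance formula then says that $\mathbf E[\nabla f(\zeta(0))\cdot\nabla\Psi(\zeta(p))]$ is the covariance of $f(\zeta(0))$ and $\Psi(\zeta(0))$. This is exactly the first order effect of reweighting by $e^\Psi$.

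To sample from a convex body, we take $\nabla\Psi$ to be a scaled projection.

**Corollary 4.** *Let $K\subseteq[0,1]^n$ be a closed convex set containing a ball of radius $r$, and let $\Pi$ be the Euclidean projection onto $K$. For $s>0$ and $1/2\le q<1$, the equation*
$$y=\Pi(s\zeta+q\,\kappa*y)\tag{10}$$
*has a unique measurable solution. The law of $y(0)$ is within total variation distance*
$$\frac{(1-q)n}{2s^2}+\frac{2ns}{r}$$
*of the uniform law on $K$.*

**Proof.** Let $d(x)$ be the distance from $x$ to $K$. Take $\Psi(z)=q(|sz|^2-d(sz)^2)/(2s^2)$, whose gradient is $(q/s)\Pi(sz)$. With $y=\Pi(sz)$, equations (4) and (10) are equivalent. By Theorem 2, $sz(0)$ has density proportional to
$$w(x)=\exp\Big(-\frac{(1-q)|x|^2+q\,d(x)^2}{2s^2}\Big).$$
Put $\alpha=(1-q)n/(2s^2)$ and $\beta=ns/r$. We may assume that both are below 1. On $K$ we have $w\ge1-\alpha$.

The set $\{d\le t\}$ lies in a translate of $(1+t/r)K$, so its volume is at most $e^{nt/r}\operatorname{vol}K$. Let $E$ be exponential with mean 1. Since $2\sqrt E\le1+E$,
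$$\int w\le\int e^{-d^2/(4s^2)}=\mathbf E\operatorname{vol}\{d\le2s\sqrt E\}\le\frac{e^\beta}{1-\beta}\operatorname{vol}K\le\frac{\operatorname{vol}K}{(1-\beta)^2}.$$
So the density of $sz(0)$ on $K$ is at least $(1-\alpha-2\beta)/\operatorname{vol}K$. The projection fixes every point of $K$, and the claim follows. □

## 3. The minimum cut

From now on $K=K_P$. It contains the ball of radius $1/(2n+2)$ centered at $\ell/(n+1)$, for any $\ell\in\Omega$.

We replace (10) by a finite problem. Let $1/h$ be an integer, and let $s\in(0,1]$ and $q\in[1/2,1)$ be multiples of $h$. For $p\in h\mathbb Z^2$, let $Q_p$ be the square of side $h$ centered at $p$, and put $k(p)=\int_{Q_p}\kappa$.

We use two tables, $\hat k$ and $\hat\rho$, which vanish when $|p|_\infty>1/h$. At the other grid points:

- $\hat k(p)=\hat k(-p)$ is a nonnegative multiple of $h^5$ with $0\le k(p)-\hat k(p)\le2h^5$;
- $\hat\rho(p)$ is a multiple of $h^3$ within $h^3$ of $\rho(p)$.

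Truncated power series and Riemann sums compute these tables in time $O(\log^2(1/h))$ on $h^{-O(1)}$ processors. Note that $\sum\hat k\le1$ and $\sum(k-\hat k)=O(h)$.

Let each $g_a(p)$, independently, be $h^2$ times a sum of $h^{-4}$ fair signs. On the grid $\Lambda=h\mathbb Z^2\cap[-h^{-2},h^{-2}]^2$ define
$$\hat\zeta(p)=h\sum_{p'}\hat\rho(p-p')\,g(p').$$
This uses a fixed polynomial number of random bits, and every coordinate of $\hat\zeta$ is $O(h^{-3})$. For $Y\in K^\Lambda$, define the energy
$$\mathcal E(Y)=\frac12\sum_p|Y(p)|^2-\frac q2\sum_{p,p'}\hat k(p-p')\,Y(p)\cdot Y(p')-s\sum_p\hat\zeta(p)\cdot Y(p).\tag{11}$$
Put $M=h^{-12}$. Let $Y^*$ be any minimizer of $\mathcal E$ among the points of $K^\Lambda$ whose coordinates are multiples of $1/M$.

**Lemma 5.** *The signs can be coupled with $W$ so that*
$$\mathbf E|Y^*(0)-y(0)|\le\frac{Cnh}{1-q},$$
*where $y$ solves (10) and $C$ is an absolute integer constant.*

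**Proof.** By the Berry–Esseen theorem in Wasserstein distance, $g_a(p)$ can be coupled with the standard normal $W_a(Q_p)/h$ at expected distance $O(h^2)$. The step function equal to $\hat\rho(p)$ on $Q_p$ is within $O(h)$ of $\rho$ in $L^2$, and $h\sum|\hat\rho|=O(1/h)$. Summing the errors over the $n$ coordinates gives
$$\mathbf E|\hat\zeta(p)-\zeta(p)|=O(nh).\tag{12}$$

The projection is 1-Lipschitz and $|y|\le\sqrt n$. Also, $\mathbf E|\zeta(p)-\zeta(p')|^2\le n|p-p'|^2$, and every unit directional derivative of $\kappa$ has $L^1$ norm at most 1. So (10) gives $\mathbf E|y(p)-y(p')|\le2\sqrt n\,|p-p'|$. It follows that
$$\mathbf E\Big|(\kappa*y)(p)-\sum_{p'\in h\mathbb Z^2}\hat k(p-p')y(p')\Big|=O(nh).\tag{13}$$

The Hessian of $\mathcal E$ is at least $(1-q)I$. Let $Y$ be the minimizer over all of $K^\Lambda$. Its first order condition is
$$Y(p)=\Pi\Big(s\hat\zeta(p)+q\sum_{p'\in\Lambda}\hat k(p-p')Y(p')\Big).$$
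Let $e_j$ be the maximum of $\mathbf E|Y(p)-y(p)|$ over grid points with $|p|_\infty\le j/h$. Comparing the last display with (10), and using (12) and (13), gives $e_j\le qe_{j+1}+O(nh)$ for $j<1/h$. Since $e_{1/h}\le\sqrt n$ and $q^{1/h}\le h/(1-q)$, we conclude that $e_0=O(nh/(1-q))$.

Rounding each coordinate of $Y$ down to a multiple of $1/M$ keeps it in $K^\Lambda$. There are $O(nh^{-6})$ coordinates, and each partial derivative of $\mathcal E$ is $O(h^{-3})$. By strong convexity,
$$\tfrac12(1-q)|Y^*-Y|^2\le\mathcal E(Y^*)-\mathcal E(Y)=O(nh^{-9}/M).$$
As $1-q\ge h$, this gives $|Y^*-Y|=O(\sqrt n\,h)$. □

The weights $\hat k$ are nonnegative, so the interaction in (11) is attractive. The standard construction of Picard and Ratliff [25] and Ishikawa [14] therefore applies.

**Lemma 6.** *A minimizer $Y^*$ can be read from a minimum cut in a network whose size and integer capacities are $(n/h)^{O(1)}$. Given the tables and the signs, the network can be built in time $O(\log(n/h))$ on $(n/h)^{O(1)}$ processors.*

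**Proof.** For $p\in\Lambda$, $a\in[n]$ and $1\le j\le M$, let $\chi(p,a,j)$ be the indicator of $Y_a(p)\ge j/M$. Feasible points correspond exactly to the binary assignments with
$$\chi(p,a,j+1)\le\chi(p,a,j),\qquad \chi(p,a,j)\le\chi(p,b,j)\quad\text{for }a\prec b.\tag{14}$$
For such an assignment,
$$Y_a(p)=\frac1M\sum_j\chi(p,a,j),\qquad Y_a(p)^2=\frac1{M^2}\sum_j(2j-1)\chi(p,a,j).$$
Each remaining quadratic term of (11) is a nonnegative multiple of some $-\chi\chi'=\chi(1-\chi')-\chi$. So $\mathcal E$ is a linear function plus a sum of terms $c\chi(1-\chi')$ with $c\ge0$.

Make a node for each variable, and interpret the value 1 as lying on the source side. A term $c\chi(1-\chi')$ becomes an arc $\chi\to\chi'$ of capacity $c$. A linear term $c\chi$ becomes an arc of capacity $|c|$, to the sink if $c>0$ and from the source if $c<0$. A constraint $\chi\le\chi'$ in (14) becomes an arc $\chi\to\chi'$ whose capacity exceeds the total of the preceding arcs.

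A minimum cut obeys (14), and on such cuts the capacity is $\mathcal E$ plus a constant. All coefficients are polynomially bounded and have a common denominator of size $h^{-O(1)}$, which we clear. □

Karp, Upfal and Wigderson [16] reduced maximum flow with unary capacities to matching. With the matching algorithm of Mulmuley, Vazirani and Vazirani [20], a maximum flow in a network of size and total capacity at most $L$ is found with probability at least $1/2$, in time $O(\log^2L)$ on $L^{O(1)}$ processors. A transitive closure of the residual network checks the answer and gives a minimum cut. Parallel repetition reduces the failure probability.

**Cut sampler**

*Input:* $P$ and $\varepsilon\in(0,1/2)$

1. Set $s\leftarrow1/\lceil40n^2/\varepsilon\rceil$, $q\leftarrow1-s^3$ and $h\leftarrow s^5/C$.
2. Draw the signs and build the network of Lemma 6.
3. Find a minimum cut, with failure probability at most $\varepsilon/2$.
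4. Output $\operatorname{ord}(Y^*(0))$. On failure, output $\operatorname{ord}(0,\dots,0)$.

**Theorem 7.** *For every $P$ and $\varepsilon\in(0,1/2)$, the cut sampler outputs a linear extension whose law is within total variation distance $\varepsilon$ of uniform. It takes time $O(\log^2(n/\varepsilon))$ on $(n/\varepsilon)^{O(1)}$ processors.*

**Proof.** The resource bounds hold because $1/h=(n/\varepsilon)^{O(1)}$. By Corollary 4, $y(0)$ can be coupled with a uniform $X\in K$ so that they differ with probability at most $ns/2+8n^2s$. By Lemma 5 and Markov's inequality, $|Y^*(0)-y(0)|>s$ has probability at most $ns$. Apply (2) with $\gamma=s$. The total error is at most
$$ns/2+8n^2s+ns+2n^2s+\varepsilon/2<\varepsilon.\qquad\square$$

**Corollary 8.** *With probability at least $3/4$, the number $|\Omega|$ can be estimated within relative error $\varepsilon\in(0,1/2)$ in time $O(\log^2(n/\varepsilon))$ on $(n/\varepsilon)^{O(1)}$ processors.*

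**Proof.** Draw one extension with accuracy $1/16$, and list its elements in order as $v_1,\dots,v_n$. Let $p_j$ be the probability that $v_j$ comes first in a uniform extension of the order induced on $\{v_j,\dots,v_n\}$. Then $\prod p_j=1/|\Omega|$.

For an exactly uniform list, $\mathbf P(p_j<\tau)\le n\tau$. So with probability at least $7/8$, our list has $p_j\ge1/(16n^2)$ for all $j$. Estimate all the $p_j$ at once, within additive error $\varepsilon/(64n^3)$ and with total failure probability at most $1/8$. By Hoeffding's inequality, polynomially many parallel calls to the cut sampler suffice. Each factor then has relative error at most $\varepsilon/(4n)$. □

Conversely, sampling is at least as hard as finding the size of a maximum bipartite matching.

**Proposition 9.** *Let a bipartite graph have parts $A,B$ and $n$ vertices. Put $a\prec b$ for each edge $ab$ with $a\in A$. Attach $L=128n^3$ new elements below each $a\in A$, and $L$ new elements above each $b\in B$. For a uniform extension $\ell$ of the resulting order, let*
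$$\hat x_v=\frac{\ell(v)}{n(L+1)+1},\qquad F=\Big\{v\in A\cup B:\hat x_v>\frac12+\frac1{4n}\Big\}.$$
*Then $(A\setminus F)\cup(B\cap F)$ is a minimum vertex cover with probability at least $7/8$.*

**Proof.** This formula matches vertex covers with upward closed sets $F$. The cover has size $|A|+w(F)$, where $w$ gives weight $-1$ to each element of $A$ and $+1$ to each element of $B$.

Take a uniform point of the enlarged order polytope. Its old coordinates $X$ have density proportional to $e^{-L\Phi}$ on the order polytope of $A\cup B$, where
$$\Phi(x)=-\sum_{a\in A}\ln x_a-\sum_{b\in B}\ln(1-x_b).$$
Let $x^*$ minimize $\Phi$ there. Since $\nabla^2\Phi\succeq I$, the divergence theorem gives
$$\mathbf E|X-x^*|^2\le\mathbf E[\nabla\Phi(X)\cdot(X-x^*)]\le n/L.$$
By (1) and Jensen's inequality, the same bound holds for $\hat x$. So $|\hat x-x^*|<1/(4n)$ with probability at least $7/8$.

A level set $S=\{v:x^*_v=c\}$ with $0<c<1$ can be shifted either way, so $c=|S\cap A|/|S|$. Thus no coordinate of $x^*$ lies strictly between $1/2$ and $1/2+1/(2n)$. On the event above, $F$ therefore equals $F^*=\{v:x_v^*>1/2\}$.

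For any upward closed $F'$, we may raise $x^*$ slightly on $F'\setminus F^*$, or lower it on $F^*\setminus F'$. Each $\partial_v\Phi$ increases with $x_v$ and equals $2w(v)$ at $1/2$. Optimality of $x^*$ gives $w(F'\setminus F^*)\ge0\ge w(F^*\setminus F')$. Hence $F^*$ minimizes $w$. □

## 4. The urn

We do not know the probability with which the cut sampler produces a given extension, so we cannot correct its error by rejection. Instead we build the sample from coin flips and correct each flip.

Put $T=n^{18}$. Start an urn with two balls of each label $a\in[n]$. At each step $t=1,\dots,T$, choose a ball uniformly, call its label $a_t$, and add a copy of it. All the labels can be found in time $O(\log n)$: each new ball points to a uniform earlier ball, and we follow the pointers by repeated doubling.

Consider the following *ideal experiment*. Independently of the urn, take $X$ uniform on $K_P$ and $V_1,\dots,V_T$ independent and uniform on $[0,1]$. Let $\xi_t$ be the indicator of $V_t<X_{a_t}$.

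The first $t$ labels and bits define a partial order $P_t$ on $n+t$ elements. It is generated by $P$ together with a new element for each $j\le t$, placed below $a_j$ if $\xi_j=1$ and above $a_j$ otherwise. Given these labels and bits, $(X,V_1,\dots,V_t)$ is uniform on $K_{P_t}$.

Let $t_a$ be the number of steps $j\le t$ with label $a$, and let $c_a$ be the number of those with $\xi_j=1$. The conditional density of $X$ is proportional to
$$\mathbf 1_{K_P}(x)\prod_ax_a^{c_a}(1-x_a)^{t_a-c_a}.\tag{15}$$
Write $m_a(\xi_1,\dots,\xi_t)$ for the mean of $x_a$ under (15). By (1),
$$m_a=\frac{\mathbf E\,\ell(a)}{n+t+1},\qquad\ell\text{ a uniform extension of }P_t.\tag{16}$$
Given the past and $a_{t+1}=a$, the bit $\xi_{t+1}$ equals 1 with probability $m_a$. So the bits can be generated without knowing $X$.

The key property is that each bit has little influence on later ones.

**Lemma 10.** *Fix $a_1,\dots,a_t$. For any $\xi,\xi'\in\{0,1\}^t$,*
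$$\sum_a(t_a+2)\,|m_a(\xi)-m_a(\xi')|\le\|\xi-\xi'\|_1.$$

**Proof.** The coordinates of a uniform point of $K_{P_t}$ have expected sum $(n+t)/2$. A new element below $a$ has mean $m_a/2$, and one above $a$ has mean $(1+m_a)/2$. Adding these contributions gives
$$\sum_a(t_a+2)m_a=\sum_a(c_a+1).\tag{17}$$

Change one bit, with label $b$, from 0 to 1. This multiplies (15) by the increasing function $x_b/(1-x_b)$. The polytope $K_P$ is closed under coordinatewise maxima and minima, so the density $f$ in (15) satisfies $f(x\vee x')f(x\wedge x')\ge f(x)f(x')$. The continuous FKG inequality [15] says that increasing functions are positively correlated under such a density. (Its use for linear extensions goes back to Shepp [26].) Hence no $m_a$ decreases.

By (17), the weighted increases sum to exactly 1. Changing the bits one at a time proves the lemma. □

After $T$ steps, the bits nearly determine $\operatorname{ord}(X)$. Complete the ideal experiment by drawing $X'$ with independent $\operatorname{Beta}(c_a+1,t_a-c_a+1)$ coordinates, using the final counts. In other words, $X'$ has density (15) with the indicator removed. Let $\mathcal A$ be the event $X'\in K_P$.

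**Lemma 11.** *We have $\mathbf P(\mathcal A^c)\le4n^{-4}$, and for every $\ell\in\Omega$,*
$$\mathbf P(\mathcal A,\ \operatorname{ord}(X')=\ell)=\mathbf P(\mathcal A,\ \operatorname{ord}(X)=\ell).$$

**Proof.** Given the labels and bits, $X$ and $X'$ are independent. Given also $\mathcal A$, both have density (15). This proves the identity.

Given $X$ and the labels, $c_a$ is binomial with parameters $t_a$ and $X_a$. The formulas for binomial and beta variances give
$$\mathbf E[(X'_a-X_a)^2\mid t_a]\le\frac{t_a/4+1}{(t_a+2)^2}+\frac1{4(t_a+3)}\le\frac1{t_a+1}.$$
In Pólya's urn, $t_a$ is binomial with parameters $T$ and $\theta$, where $\theta\sim\operatorname{Beta}(2,2n-2)$. So $\mathbf E[1/(t_a+1)]\le\mathbf E[1/(T\theta)]=(2n-1)/T$, and $\mathbf E|X'-X|^2\le2n^2/T$.

By (2) with $\gamma=n^{-6}$, the two orders differ with probability at most $4n^{-4}$. When they agree, $\mathcal A$ holds. □

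Only relative orders matter here, so no real numbers are needed. The variable $X'_a$ is the $(c_a+1)$st smallest of $t_a+1$ uniforms. Thus $\operatorname{ord}(X')$ can be read from a uniform permutation of $n+T$ items. Given $\operatorname{ord}(X)$, another such permutation determines all the comparisons $V_t<X_{a_t}$. Sorting random keys, and repeating if there is a tie, gives a uniform permutation in expected time $O(\log n)$.

## 5. Parallel perfect sampling

We use Huber's algorithm in the following form [11, Theorem 8 and Lemma 10]. For an order on at most $N$ elements, it returns an exactly uniform extension. For an absolute constant $c$ and every positive integer $j$, it uses more than $jcN^3\ln N$ steps with probability at most $e^{-j}$. Consequently $N^{O(1)}$ independent runs, on separate processors, all finish in expected time $O(N^4)$.

We also need uniform integers from ranges of polynomial size. Polynomially many of these can be drawn from fair bits, by rejection, in expected time $O(\log n)$.

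The correction of a flip requires a Bernoulli factory that can request its inputs in parallel. We use the following known fact [12,21]. A coin with unknown heads probability $w\le1/4$ can be turned into one with heads probability $2w$, with the expected number of flips and other operations bounded by an absolute constant.

**Lemma 12.** *Let $B=n^{O(1)}$ be a positive integer. Let $Z$ be a random variable with $|Z|\le B$ and $|\mathbf EZ|\le1/16$, whose values have a known common denominator of size $n^{O(1)}$. A coin with heads probability $1/2+\mathbf EZ$ can be flipped using an expected $O(1)$ batches of $O(B^3)$ independent copies of $Z$. Each batch is processed in expected time $O(\log n)$ on $n^{O(1)}$ processors.*

**Proof.** Let $\bar Z$ be the average of $256B^2$ copies, so that $\mathbf E|\bar Z|\le1/8$. Put $Z_\pm=2\max(\pm\bar Z,0)$. These variables lie in $[0,2B]$ and have means at most $1/4$. Moreover,
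$$\tfrac12+\mathbf EZ=\tfrac12\,\mathbf EZ_++\tfrac12(1-\mathbf EZ_-).$$
It is therefore enough to flip a coin with probability $\mu=\mathbf EZ_+$; the other sign is handled in the same way.

A *trial* draws $Z_+$. It reports heads with probability $Z_+/(2B+1)$, tails with probability $1/(2B+1)$, and otherwise nothing. The first report in a sequence of trials is heads with probability $w=\mu/(1+\mu)\le1/5$. (This is the logistic factory of [13].) A batch of $2B+1$ trials contains a report with probability at least $1-1/e$.

Finally, $\mu=\sum_{j\ge1}2^{-j}(2w)^j$. Choose $j$ with probability $2^{-j}$, flip $j$ coins of probability $2w$, and return heads if all are heads. □

Put $N=n+T$ and $\delta=N^{-5}$. At step $t$ we need a bit with mean $m=m_{a_t}(\xi_1,\dots,\xi_{t-1})$. We have two kinds of flip.

For a *fast flip*, run $\delta^{-2}$ independent copies of the cut sampler on $P_{t-1}$, with accuracy $\delta/16$. Let $\hat m$ be the average of the values $\ell(a_t)/(n+t)$, and let $\tilde m$ be its expectation. By (16), $|\tilde m-m|\le\delta/16$. Return 1 with probability
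$$\hat p=\frac{\hat m-\delta/2}{1-\delta}.$$
This lies in $[0,1]$, because $1/N\le\hat m\le1-1/N$. Since $|\hat p-\hat m|\le\delta$ and $\hat m$ has standard deviation at most $\delta/2$,
$$\mathbf E|\hat p-m|\le2\delta.\tag{18}$$

For a *slow flip*, let $Z=(\ell(a_t)-\tilde\ell(a_t))/((n+t)\delta)$. Here $\ell$ comes from Huber's algorithm on $P_{t-1}$, and $\tilde\ell$ comes from the cut sampler with accuracy $\delta/16$. Lemma 12 applies with $B=1/\delta$, and gives a bit with mean $1/2+(m-\tilde m)/\delta$.

Using a slow flip with probability $\delta$, and a fast flip otherwise, gives exactly the right mean:
$$(1-\delta)\,\mathbf E\hat p+\delta\Big(\frac12+\frac{m-\tilde m}\delta\Big)=m.\tag{19}$$

Usually all $T$ flips are fast, and then we compute them simultaneously. For each $t$, draw in advance the bits $\omega_t$ used by the cut samplers. The number $\hat p$ is a multiple of $1/D_t$, for an integer $D_t=n^{O(1)}$ that depends only on $n$ and $t$. Draw $U_t$ uniformly from $[D_t]$. The fast flip, which is the indicator of $U_t\le D_t\hat p$, is now a deterministic function $\phi_t(\xi_1,\dots,\xi_{t-1})$. As in coupling from the past, every evaluation of $\phi_t$ must reuse the same random choices.

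**Parallel perfect sampler**

1. Draw $a_t$, $\omega_t$ and $U_t$ for all $t\le T$. Mark each $t$ independently with probability $\delta$.
2. If some step is marked, generate $\xi_1,\dots,\xi_T$ in order. Use slow flips at marked steps and fast flips at the others.
3. If no step is marked, start from $\xi=(0,\dots,0)$. Repeat the update $\xi_t\leftarrow\phi_t(\xi_1,\dots,\xi_{t-1})$, simultaneously for all $t$, until nothing changes.
4. Draw $\operatorname{ord}(X')$ from the final counts. If it is in $\Omega$, output it.
5. Otherwise, run fresh independent copies of the ideal experiment in batches of $n^4$, obtaining each $\operatorname{ord}(X)$ from Huber's algorithm on $P$. Output $\operatorname{ord}(X)$ from the copy of least index in which $\mathcal A$ fails.

**Theorem 13.** *For every partial order on $n$ elements, this algorithm terminates with probability 1 and outputs an exactly uniform linear extension. It uses $n^{O(1)}$ processors and has expected running time $O(\log^3n)$.*

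**Proof.** We first check the law of the output. The system $\xi_t=\phi_t(\xi_1,\dots,\xi_{t-1})$ has a unique solution, namely the result of making the fast flips in order. After $r$ rounds of line 3, the first $r$ bits agree with it. So line 3 returns this solution within $T+1$ rounds. Lines 2 and 3 thus implement a single sequential process. By (19), its labels and bits have the same law as in the ideal experiment.

By Lemma 11, the probability of the output $\ell$ is
$$\mathbf P(\mathcal A,\operatorname{ord}(X)=\ell)+\mathbf P(\mathcal A^c)\,\mathbf P(\operatorname{ord}(X)=\ell\mid\mathcal A^c)=\frac1{|\Omega|}.$$
If $\mathbf P(\mathcal A^c)=0$, line 5 is never reached and the second term is absent.

Next we bound the number of rounds in line 3. The marks are independent of the other choices, so conditioning on their absence has no effect. Let $\xi$ be the solution, let $\xi^r$ be the vector after $r$ rounds, and put $e_t^r=\mathbf P(\xi_t^r\ne\xi_t)$.

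Condition on $(a_j,\omega_j,U_j)$ for all $j<t$. This determines the first $t-1$ bits of both $\xi$ and $\xi^r$. The next label is $a$ with probability $(t_a+2)/(2n+t-1)$, where $t_a$ counts its earlier occurrences. The choices $\omega_t$ and $U_t$ are independent of all this. Two flips that share $U_t$ disagree with probability equal to the difference of their values of $\hat p$. So (18) and Lemma 10 give
$$e_t^{r+1}\le4\delta+\frac1{2n+t-1}\sum_{j<t}e_j^r\le4\delta+\frac1t\sum_{j<t}e_j^r.$$
Since $\sum_{j<t}j\le t^2/2$, induction on $r$ shows that
$$e_t^r\le(2^{-r}+8\delta)\,t.$$
For $r=\lceil\log_2(1/\delta)\rceil$, it follows that $\mathbf P(\xi^r\ne\xi)\le9\delta T^2$. The expected number of rounds is therefore at most $r+1+9\delta T^3=O(\log n)$. Each round makes polynomially many parallel calls to the cut sampler, and takes time $O(\log^2n)$ by Theorem 7.

It remains to bound the rare branches. Line 2 runs with probability at most $\delta T$, and its fast flips then take time $O(T\log^2n)$. The expected number of slow flips is $\delta T$. Each takes expected time $O(N^4)$, whatever the past, by Lemma 12 and the bound on Huber's algorithm. So line 2 contributes $O(\delta N^5)=O(1)$ to the expected time.

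Line 5 runs with probability $\tau=\mathbf P(\mathcal A^c)\le4n^{-4}$. If it runs, the expected number of batches is
$$\frac1{1-(1-\tau)^{n^4}}\le1+\frac1{\tau n^4}.$$
A batch takes expected time $O(n^4)$, because Huber's algorithm is applied only to $P$ and the rest of each experiment is done in parallel. By Wald's identity, line 5 contributes $O((\tau+n^{-4})n^4)=O(1)$.

Lines 1 and 4 take expected time $O(\log n)$. Every line uses a fixed polynomial number of processors. □

## 6. Conclusions

Generating a random linear extension is not an inherently sequential task. An approximate sample is determined by one minimum cut. A perfect sample needs an expected $O(\log n)$ rounds of minimum cuts, together with rare calls to a sequential perfect sampler.

Section 2 holds for any convex body in the unit cube, with an error controlled by its inradius. The order structure is used to turn the convex program into a cut, and to bound the influences in the urn. It would be interesting to find other bodies for which the program (11) can be solved in polylogarithmic time.

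We have made no attempt to limit the number of processors, and the total work is far greater than that of [11] or [28]. Whether polylogarithmic time is possible with nearly quadratic work remains open.
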